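# Integer points of partition polytopes and the doubling condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which integer points of a single-shape partition polytope over one-dimensional points are the part sums of an actual partition. For integer attributes that omit no value between the least and the greatest, the answer is governed by a doubling condition. If adjacent ranges of values of equal length hold comparable numbers of items, then every integer point is attained once all parts have at least a constant size. The constant depends only on the comparability factor. Conversely, such a size bound forces the doubling condition, except that the two extreme values may be arbitrarily rare. As an application, we determine the possible laws of the average of sufficiently many dependent random variables that share a doubling distribution on an interval.

**Key words.** partitions – polytopes – integer points – doubling measures – majorization – mixability

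## 1. Introduction

Many allocation problems call for dividing $n$ items, which carry numbers $\theta^1\le\dots\le\theta^n$, into parts of given sizes $n_1,\dots,n_p$. A partition $\pi$ is then judged by its vector $\theta_\pi$ of part sums. Gao, Hwang, Li and Rothblum [4, Theorem 1] proved that the convex hull $P$ of these vectors is the solution set of

$$\sum_{j\in S}x_j\ \ge\ \sum_{i=1}^{n_S}\theta^i\quad(S\subseteq\{1,\dots,p\}),\qquad \sum_{j=1}^p x_j=\sum_{i=1}^n\theta^i, \tag{1}$$

where $n_S=\sum_{j\in S}n_j$. The hull suffices for maximizing a convex objective. To balance the parts, or to meet prescribed targets, one must know the set $\{\theta_\pi\}$ itself. Membership in this set is NP-complete in general, since it includes 3-Partition. Our purpose is to find out when (1), together with integrality, describes the set exactly.

Our first result (Theorem 1) concerns integer attributes that omit no intermediate value. Suppose that any two adjacent ranges of values of equal length hold the same number of items up to a factor $D$. Then every integer solution of (1) is some $\theta_\pi$, provided that all $n_j$ exceed a constant depending only on $D$. The number of parts is unrestricted, and the solution may lie on or near any face of $P$. The multiplicities of the values may vary by unbounded factors.

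The second result (Theorem 2) is the converse. Thus, for such attributes and with a convention about the two extreme values, doubling is exactly the condition under which a bounded part size suffices.

A third result (Theorem 3) carries this to probability distributions. For a doubling law on an interval and all sufficiently large $r$, the convex order is the only restriction on the law of an average of $r$ variables with that law.

Section 2 contains preliminaries. The main results are stated and compared with earlier work in Sect. 3, applied in Sect. 4 and proved in Sect. 5.

## 2. Preliminaries: demands and doubling

The attributes are *gap-free* if they are integers and every integer between $\theta^1$ and $\theta^n$ occurs. After a translation the values, called *levels*, are $1,\dots,m$. Let $w(\ell)\ge1$ be the number of items at level $\ell$. For an interval $I$ of levels, $|I|$ is its number of levels, $w(I)$ is its *weight* (its number of items), and $\mu(I)$ is the mean attribute of these items. We put $E(I)=|I|\,w(I)$.

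A *demand* is a pair of integers $(n_j,x_j)$ with $n_j>0$, called its *size* and *sum*. Its *mean* is $y_j=x_j/n_j$. A list of demands is *realizable* if the items can be partitioned into parts with these sizes and sums. It is *feasible* if its total size and total sum are those of the items and

$$H(t)\equiv\sum_i(t-\theta^i)_+-\sum_j n_j(t-y_j)_+\ \ge 0\quad\text{for all real }t. \tag{2}$$

In that case $H$ vanishes outside $(1,m)$. The function $H$ is concave between consecutive integers, so (2) need only be checked at integers.

To *split* a demand is to replace it by several demands with the same total size and sum. If the resulting list is realizable, so is the original one.

**Proposition 1.** *An integer vector $x$ satisfies (1) if and only if the list $(n_j,x_j)$ is feasible. It suffices to check the equation in (1) and the inequalities for the sets $S=\{j:y_j<t\}$.*

*Proof.* For $S=\{j:y_j<t\}$, (1) gives
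$$\sum_j n_j(t-y_j)_+\le\sum_{i\le n_S}(t-\theta^i)\le\sum_i(t-\theta^i)_+ .$$
Conversely, (2) at $t=\theta^{n_S}$ gives the inequality for any nonempty $S$. □

We call $w$ *$D$-doubling* if $w(I)\le D\,w(J)$ for all adjacent intervals of levels $I,J$ with $|I|=|J|$. The symbols $c$, $O(\cdot)$ and $\asymp$ involve positive constants that depend only on $D$, and on a parameter $A$ when one is present. The value of $c$ may change between occurrences.

**Proposition 2.** *Let $w$ be $D$-doubling.*

*(a) If $J$ lies within distance $A|I|$ of $I$ and $|J|\le A|I|$, then $w(J)=O(w(I))$.*

*(b) If $I\subseteq J$ and $w(J)\le A\,w(I)$, then $|J|=O(|I|)$. Hence adjacent intervals have comparable lengths if and only if they have comparable weights.*

*(c) If $|I|\ge2$, then the lowest and the highest $\lceil|I|/3\rceil$ levels of $I$ each have weight at least $c\,w(I)$, and these two sets are at least $|I|/4$ apart. Hence $\mu(I)$ is at least $c|I|$ away from both ends of $I$.*

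*Proof.* Extending an interval on one side by at most its own length multiplies its weight by at most $D+1$. This gives (a), and (c) follows. An interval of length $3|I|$ that contains $I$ also contains an adjacent translate of $I$, so its weight is at least $(1+1/D)w(I)$. Iterating gives (b). □

We also use a theorem of M. Hall.

**Proposition 3 ([5]).** *If integers $e_1,\dots,e_M$ have sum divisible by $M$, there are two orderings $(a_i)$ and $(b_i)$ of $0,\dots,M-1$ with $a_i-b_i\equiv e_i \pmod M$ for all $i$.*

## 3. Statement of main results

Let $k(\theta)$ be the least positive integer $k$ with the following property: for every $p$ and every shape $(n_1,\dots,n_p)$ with all $n_j\ge k$, each integer point of $P$ equals some $\theta_\pi$.

For $m\ge2$, obtain $\tilde w$ from $w$ by replacing $w(1)$ with $\max\{w(1),w(2)\}$ and $w(m)$ with $\max\{w(m),w(m-1)\}$. Let $D(\theta)$ be the least $D$ for which $\tilde w$ is $D$-doubling. For $m=1$ put $D(\theta)=1$.

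**Theorem 1 (Sufficiency of Doubling).** *There is a function $f$ such that every gap-free $\theta$ with $D(\theta)\le D$ has $k(\theta)\le f(D)$. That is, for such $\theta$,*
$$\{\theta_\pi\}=P\cap\mathbb Z^p\qquad\text{whenever all } n_j\ge f(D).$$

**Theorem 2 (Necessity of Doubling).** *Every gap-free $\theta$ with $k(\theta)\le k$ has $D(\theta)\le2(17k^2)^{8k}$.*

Thus $k(\theta)$ is bounded on a family of gap-free sequences if and only if $D(\theta)$ is. Under the hypotheses of Theorem 1, realizability is decided by sorting the means and checking at most $p$ linear conditions. We do not determine the best function $f$, and the values given by our proof are large.

The restriction to gap-free attributes excludes little. If $\theta^{N+1}\ge\theta^N+2$ for some $N$ with $k\le N\le n-k$, then for the shape $(N,n-N)$ the integer point of $P$ with first coordinate $\theta^1+\dots+\theta^N+1$ is not attained.

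*Example 1.* Theorem 1 gives one size bound for all constant multiplicities. It also gives a bound independent of $m$ for multiplicities within a fixed ratio of each other, and for $w(\ell)=\lceil\ell^\alpha\rceil$ with $\alpha>0$ fixed. A less regular case has levels $0,\dots,3^s-1$ and $w(\ell)=2^{a(\ell)}$, where $a(\ell)$ counts the ternary digits of $\ell$ equal to 1. Adjacent triadic intervals of equal length have weights within a factor 2, so $D(\theta)$ is bounded. Yet almost all items lie on a vanishing fraction of the levels as $s\to\infty$.

*Example 2.* Let $w=(3k-2,1,1)$ and take the shape $(k,k,k)$. The point $(k+1,k+1,k+1)$ lies in $P$. It is not attained, since the part containing the attribute 3 has sum at least $k+2$. So no size bound works for all gap-free sequences.

*Example 3.* Let $\theta=(1,\dots,10)$ and let all parts be pairs. The point $(7,7,13,14,14)$ lies in $P$. It forces the pairs $\{1,6\},\{2,5\},\{3,10\}$, after which 4 has no partner. So a size bound is needed even when $D=1$.

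The closest earlier work concerns equally spaced attributes. For $\theta=(1,\dots,n)$ and equal part sums, the sufficiency of (1) for parts of size at least two was conjectured by Kotlar [7] and by Anholcer, Cichacz and Peterin [1]. It holds for $p\le4$ [7]. Ebrahem, Hoory and Kotlar [2] found counterexamples with parts of size two, and Hoory and Kotlar [6] give further solvable and unsolvable instances. Deciding whether a vector is the sum of two permutations of $(1,\dots,m)$ is NP-complete [14].

## 4. Applications to system assembly and to sums of random variables

Rado's theorem [10] identifies the vectors majorized by $\theta$ with the convex combinations of its rearrangements. Theorem 1 has the following integral counterpart.

**Corollary 1.** *Let $\theta$ be gap-free with $D(\theta)\le D$, and let $r\ge f(D)$. An integer vector is a sum of $r$ rearrangements of $\theta$ if and only if it is majorized by $r\theta$.*

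*Proof.* Take $r$ copies of each item, which leaves $D(\theta)$ unchanged, and $n$ parts of size $r$. Then (1) says that $x$ is majorized by $r\theta$. A partition realizing $x$ defines an $r$-regular bipartite multigraph between original items and parts. By König's theorem it splits into $r$ perfect matchings, and each matching is a rearrangement. The converse is immediate. □

Next consider a series system whose $j$-th module has $n_j$ components in parallel. Component $i$ fails, independently of the others, with probability $\rho^{\theta^i}$, where $0<\rho<1$ and the $\theta^i$ are positive integers. An assembly with part sums $x$ has reliability $\prod_j(1-\rho^{x_j})$. Its logarithm is symmetric and concave, so an optimum need not be at a vertex of $P$.

Now $P$ is an integral base polytope [4, Lemma 2], and such a polytope has an integer point that is majorized by all its other integer points [12]. Under the hypotheses of Theorem 1 this point comes from an assembly. That assembly is therefore optimal for every $\rho$ simultaneously.

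Finally, write $G\le_{cx}F$ if $\int\varphi\,dG\le\int\varphi\,dF$ for every convex $\varphi$.

**Theorem 3 (Averages of Dependent Variables).** *For every $D$ there is a $k$ with the following property. Let $F$ be a probability measure on $[0,1]$ with $F(I)\le D\,F(J)$ for all adjacent subintervals of equal length, and let $r\ge k$. Then $G$ is the law of $(X_1+\dots+X_r)/r$ for some random variables $X_i$, each with law $F$, if and only if $G\le_{cx}F$.*

*Proof.* Necessity is Jensen's inequality. For sufficiency, note that doubling makes $F$ atomless with full support. Let $n=rp$. Let $z\in\mathbb R^n$ and $y\in\mathbb R^p$ list the averages of the quantile functions of $F$ and $G$ over $n$ and $p$ equal subintervals, respectively. Since $G\le_{cx}F$, the vector $ry$ satisfies (1) for the attributes $z$ and the shape $(r,\dots,r)$. So it is a convex combination of the vectors $z_\pi$.

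Put $\theta^i=\lceil mz_i\rceil$. The same combination of the $\theta_\pi$ is within $r$ of $mry$ in every coordinate. An integral base polytope meets an integral box in an integral polytope [3], so $P$ has an integer point within $r+1$ of $mry$ in every coordinate.

For fixed $m$ and large $p$, the sequence $\theta$ is gap-free and $w$ is $2D$-doubling, whence $D(\theta)\le4D$. With $k=f(4D)$, Theorem 1 realizes the integer point. Choose a part uniformly, list its attributes in random order, and divide them by $m$. Let $p\to\infty$ and then $m\to\infty$, passing to weakly convergent subsequences. The limit has the required marginals and average. □

For the uniform law, Mao, Wang and Wang [8] proved this conclusion for all $r\ge3$. When $G$ is a point mass, the conclusion is called complete mixability. That case is known for monotone densities under a condition on the mean [13], and, for large $r$, for densities bounded away from zero [9]. Theorem 3 requires no density and includes singular laws.

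## 5. Proofs

Through Lemma 7 we assume that $w$ is $D$-doubling. Lemmas 1–3 treat demands whose means are all close to the mean of the items. Lemmas 4–7 reduce the general case to that one. Three borrowed devices appear: the absorption method of extremal combinatorics, the rounding of Shmoys and Tardos [11], and a decomposition of Whitney type.

We first show that a prescribed sum can be hit exactly while avoiding any set of levels of small weight.

**Lemma 1.** *There is $b_0=b_0(D)$ with the following property. Let $I_1,\dots,I_b$, where $b\ge b_0$, be intervals of a common length $\ell=2^s\ge2$. Let $U$ be a set of levels with $\sum_i w(U\cap I_i)/w(I_i)<1/2$. Then every integer $T$ with $|T-\sum_i\mu(I_i)|\le2\ell$ equals $a_1+\dots+a_b$ for some $a_i\in I_i\setminus U$.*

*Proof.* For an interval $J$ with lower and upper halves $J^-,J^+$, put
$$\beta(J)=\frac{w(U\cap J)}{w(J)},\qquad \alpha(J)=\frac{w(J^+)}{w(J)},\qquad \Delta(J)=\mu(J^+)-\mu(J^-).$$
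Both $\alpha(J)$ and $1-\alpha(J)$ are at least $1/(D+1)$, and $c|J|\le\Delta(J)\le|J|$.

We maintain intervals $J_i\subseteq I_i$ of a common length and numbers $q_i\in[0,1]$ such that

$$\sum_i\big[(1-q_i)\mu(J_i^-)+q_i\mu(J_i^+)\big]=T,\qquad \Phi\equiv\sum_i\big[(1-q_i)\beta(J_i^-)+q_i\beta(J_i^+)\big]<1. \tag{3}$$

Initially $J_i=I_i$ and $q_i=\alpha(I_i)+\tau$, with $\tau$ determined by the equation in (3). Then $|\tau|=O(1/b)\le1/(D+1)$ for large $b_0$. Hence $q_i\in[0,1]$ and $\Phi\le2\sum_i\beta(I_i)<1$.

Given (3), minimize $\Phi$ over the $q\in[0,1]^b$ that satisfy the equation. At a minimizing vertex all coordinates but one, say $q_1$, are 0 or 1.

If the common length is 2, the halves are single levels and $\Delta=1$. Since $T$ is an integer, $q_1$ is then also 0 or 1. The selected levels sum to $T$, and they avoid $U$ because $\Phi<1$.

Otherwise, let $J_i'$ be the selected half for $i\ge2$. Let $J_1'$ be $J_1^+$ with probability $q_1$ and $J_1^-$ otherwise. The error $e=T-\sum_i\mu(J_i')$ has expectation zero, and $|e|\le|J_1|$. Put
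$$q_1'=\alpha(J_1'),\qquad q_i'=\alpha(J_i')+\frac{e}{\sum_{u\ge2}\Delta(J_u')}\quad(i\ge2).$$
These numbers lie in $[0,1]$ and satisfy the equation in (3). The new value of $\Phi$ is $\sum_i\beta(J_i')$ plus a nonrandom multiple of $e$, so its expectation is the old value. Some outcome therefore satisfies (3) with the length halved. □

**Lemma 2.** *Let $N\ge2$ and $B\ge1$ be integers. There are an integer $g\le12+2\max\{0,\log_2(4B/N)\}$ and a multiset of $gN$ integers in $[-5B,5B]$, with sum zero, that has the following property. For every integer vector $e\in[-B,B]^N$ with sum zero, the multiset can be divided into $N$ groups of $g$ numbers with sums $e_1,\dots,e_N$.*

*Proof.* Call a vector *elementary* if its entries are $0,\pm1$ and sum to zero. An elementary vector on $M$ indices is the difference of the indicator vectors of two sets of $\lfloor M/2\rfloor$ indices.

Let $s\ge0$ be least such that $M\equiv\lceil B/2^s\rceil+1\le N$. Then $2^sM\le5B$, and either $s=0$ or $2^s\le4B/N$. Round the entries of $e/2$ up or down, keeping the sum zero, and repeat $s$ times. This gives
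$$e=\sum_{i<s}2^i\chi_i+2^se^*,$$
where each $\chi_i$ is elementary, and $e^*$ has sum zero and entries in $(-M,M)$.

Order the indices so that all partial sums $S_i$ of $e^*$ lie in $(-M,M)$, by always adding an entry whose sign opposes the current sum when that sum is nonzero. With unit vectors $\mathbf u_i$ we have $e^*=\sum_{i<N}S_i(\mathbf u_i-\mathbf u_{i+1})$. Group the terms consecutively, $M-1$ at a time. Each group is a vector with sum zero and entries in $(-M,M)$, supported on a window of $M$ consecutive indices. The last window is extended backwards if necessary, and every index lies in at most three windows.

By Proposition 3, each of these vectors equals $a-b+M\chi$, where $a,b$ are orderings of $0,\dots,M-1$ on its window and $\chi$ is elementary there.

Every $e_j$ is now a sum of at most $g=2s+12$ numbers. The multiset of all the numbers used does not depend on $e$. Pad it with zeros. □

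**Lemma 3.** *Given $D$ and $A$, there are $\varepsilon>0$ and $k_1$ with the following property. Let $I$ be an interval of length $L\ge2$. Let $Q$ be a set of items that contains all items of $I$, has at most $A\,w(I)$ items, and has attributes differing by at most $AL$. Suppose a list of demands has the total size and sum of $Q$, sizes at least $k_1$, and means within $\varepsilon L$ of the mean of $Q$. Then it is realizable by $Q$.*

*Proof.* Let $k_1=2\kappa$, with $\kappa$ to be chosen last. Split the demands into demands with sizes in $[\kappa,2\kappa)$, changing the means by at most $1/\kappa$. Their number $N$ satisfies $N\ge2$ and $L/(2\kappa)\le N\le A\,w(I)/\kappa$. Apply Lemma 2 with $B=\lceil AL\rceil$. Then $g=O(\log\kappa)$.

*Reserving items.* Let $c_0>0$ be a constant such that $\mu(I)$ is at least $2c_0L$ from both ends of $I$. Fix a constant $b\ge b_0$ with $5B+1\le bc_0L$, and put $T_0=\lfloor b\mu(I)\rfloor$. For each number $z$ in the multiset of Lemma 2, we reserve $b$ items of $I$ with sum $T=T_0+z$, all these sets being disjoint. Note that $T/b$ is at least $c_0L$ from both ends of $I$. In total at most $bgN\le\xi\,w(I)$ items are needed, where $\xi\to0$ as $\kappa\to\infty$.

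We choose the sets one at a time. Fix a constant $G\ge(b+1)/c_0$.

If $L<2G$, every level of $I$ has weight at least $c\,w(I)>\xi\,w(I)$, so we can use items at the levels $\lfloor T/b\rfloor$ and $\lceil T/b\rceil$.

If $L\ge2G$, let $\ell$ be the power of two in $(L/(2G),L/G]$. Cut $I$ into consecutive blocks of length $\ell$, discarding a remainder. The means of the lowest $b$ blocks sum to at most $T$, and those of the highest $b$ blocks sum to at least $T$. By replacing one block at a time with the next one, we find $b$ distinct blocks whose means sum to within $2\ell$ of $T$. Each block has weight at least $c\,w(I)$, while the set $U$ of exhausted levels has weight at most $\xi\,w(I)$. For large $\kappa$, Lemma 1 supplies $b$ distinct unexhausted levels with sum $T$.

*Assigning the other items.* Let $Q'$ be the set of unreserved items, with mean $\bar y$ and variance $V$. By Proposition 2(c), $V\ge cL^2$ for large $\kappa$. The demands $(n_j',x_j')=(n_j-gb,\ x_j-gT_0)$ have the totals of $Q'$. Since $gb/\kappa\to0$, their means $y_j'$ are within $2\varepsilon L$ of $\bar y$ for large $\kappa$. Give demand $j$ the fraction
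$$\frac{n_j'}{|Q'|}\Big(1+\frac{(y_j'-\bar y)(\theta^i-\bar y)}{V}\Big)$$
of each item $i\in Q'$. For small $\varepsilon$ these fractions are nonnegative. They use each item exactly once and meet each demand exactly.

Following [11], sort the fractions held by demand $j$ by attribute and cut them into $n_j'$ slots of unit mass. This is a fractional perfect matching of slots and items, so its support contains a perfect matching. The attribute ranges of successive slots overlap only at endpoints. Hence the items matched to demand $j$ have sum $x_j'-e_j$ with $|e_j|\le AL$. The $e_j$ are integers with sum zero. By Lemma 2, the reserved sets can be handed out, $g$ to each demand, so that demand $j$ gains exactly $gT_0+e_j$. □

Now fix a feasible list with all sizes at least $k$, and assume $m\ge2$. We use parameters
$$1\ll 1/\eta\ll K\ll K_1\ll K_2\ll k,$$
each sufficiently large in terms of $D$ and its predecessors. The constants in $c$, $O(\cdot)$ and $\asymp$ never depend on these parameters.

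**Lemma 4.** *Let $t_0$ be a level in an interval $I$, and put $M=H(t_0)+E(I)$. Within distance $A|I|$ of $I$, the function $H$ is $O(M)$ and its slopes are $O(M/|I|)$. The demands whose means lie there have total size $O(M/|I|)$.*

*Proof.* Let $W$ be the real interval of radius $4(A+1)|I|$ about $t_0$, and let $G(t)=\sum_{\theta^i\in W}(t-\theta^i)_+$. On $W$, the function $G$ is nonnegative and $O(E(I))$, with slopes $O(w(I))$.

The function $G-H$ is convex on $W$. It is at most $O(E(I))$ there, and at least $-H(t_0)$ at the centre. So it is $O(M)$ in absolute value on $W$, and its slopes on the middle half of $W$ are $O(M/|I|)$. Its slope increases by $n_j$ at each $y_j$, which gives the last assertion. □

A *cell system* consists of some of the demands and some of the items, with equal totals, together with a division of these items into *cells* $Q_1,\dots,Q_q$ of the following form.

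- There are consecutive intervals $I_1,\dots,I_q$ such that $Q_i$ contains all items of $I_i$.
- Only $Q_1$ and $Q_q$ may contain further items. These lie below $I_1$ and above $I_q$, respectively.
- With $d_i=|I_i|$, the cell $Q_i$ has $w_i=O(w(I_i))$ items, whose attributes differ by $O(d_i)$.
- A cell with $d_i=1$ has no further items.

A cell is *narrow* if $d_i=1$ and *wide* otherwise. Let $t_i$ be the mean of $Q_i$, and put
$$E_i=d_iw_i,\qquad h_i=\sum_u w_u(t_i-t_u)_+-\sum_jn_j(t_i-y_j)_+ ,$$
where the sums run over the cells and demands of the system.

**Lemma 5.** *The items and demands can be divided into cell systems with the following properties.*

*(a) $w_i\ge K_1$, $w_i\asymp w_{i+1}$, and $d_i\asymp d_{i+1}\asymp t_{i+1}-t_i$.*

*(b) All means $y_j$ lie in $[t_1,t_q]$, so that $h_1=h_q=0$, and $0\le h_i=O(E_i)$ for all $i$.*

*(c) Call a cell active if it is not a wide end cell, and it is wide or has a wide neighbour. Then active cells have $h_i\ge cE_i$, and the neighbour of a wide end cell is active.*

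*Proof.* By Lemma 4 there is a constant $C_0\ge1$ with $H(t\pm1)\le C_0(H(t)+w(t))$ for all levels $t$. Put $\Lambda=2C_0D$.

Starting from $[1,m]$, halve intervals as evenly as possible. Stop at $I$ if $|I|=1$, or if $H\ge\Lambda E(I)$ at every level of $I$. Call the resulting intervals *blocks*. Since $H(1)=H(m)=0$, the first and last blocks are single levels.

The parent of a block $I$ contains a level at which $H=O(E(I))$. By Lemma 4, within distance $|I|$ of $I$,

$$H=O(E(I)),\qquad |H'|=O(w(I)),\qquad\text{and the demands have total size }O(w(I)). \tag{4}$$

If a block $I$ with $|I|\ge2$ adjoins a block $J$, then (4) for $J$ gives $E(I)=O(E(J))$, and hence $|I|=O(|J|)$. So adjacent blocks have comparable lengths and weights. If $J=\{t\}$, then $C_0(H(t)+w(t))\ge\Lambda E(I)\ge\Lambda w(t)/D$, so

$$H(t)\ge w(t). \tag{5}$$

*Removing small blocks.* Call a block $I$ *small* if $w(I)<K_1$. By (4), no mean lies within distance 1 of a small block. Let $N$ and $X$ be the total size and sum of the demands with means below $I$.

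The slope of $H$ just below $I$ is the number of items below $I$, minus $N$. So the items of $I$ have indices within $O(K_1)$ of $N$. Also, for $t\in I$,
$$0\le\sigma\equiv X-\sum_{i\le N}\theta^i\le H(t)=O(K_1^2).$$

We perform the following operation once for each value of $N$ that arises in this way. Suppose first that $0<N<n$, so that $k\le N\le n-k$. Let $Z$ be the union of the blocks that contain an item with index in $(N-K_2,N+K_2]$. It includes every small block that gives this $N$. Let $Z^-$ and $Z^+$ be the shortest runs of blocks immediately below and above $Z$ that have weight at least $K_2$.

Adjacent blocks have comparable weights, so $Z^-$, $Z$ and $Z^+$ have weights $\asymp K_2$, and hence comparable lengths. These lengths are at least 2 by Proposition 2(a), because $K_2\gg K_1$. The two blocks adjoining $Z^-\cup Z\cup Z^+$ have weight $O(K_2)$. By (4), no mean lies within distance 1 of any block just mentioned. In particular, the regions for different values of $N$ are disjoint.

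Divide the items of $Z$ into sets $Y^-$ and $Y^+$ so that $Y^-$, together with all items below $Z$, has size $N$ and sum $X$. To see that this is possible, start with the lowest choice of $Y^-$ and repeatedly replace an item by the next one. Each step raises the sum by 0 or 1. The total possible increase is at least $K_2-O(K_1)\ge\sigma$, since that many items on each side of index $N$ lie strictly below and strictly above $I$.

Replace the blocks of $Z^-\cup Z\cup Z^+$ by two *merged* cells, $Z^-\cup Y^-$ and $Y^+\cup Z^+$, with intervals $Z^-$ and $Z^+$. Cut the instance between them. If $N=0$, merge $Z$ with $Z^+$ and make no cut. The case $N=n$ is symmetric. Every remaining block is a cell. We obtain cell systems in which all $w_i\ge K_1$, and in which the wide end cells are exactly the merged ones.

*Verification.* On the unmerged cells of a system, the other systems contribute zero to $H$. So an unmerged cell has
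$$h_i=H(t_i)-\sum_{a\in Q_i}(t_i-\theta^a)_+ .$$
This equals $H(t_i)$ for a narrow cell, and it is at least $(\Lambda-1)E_i$ for a wide one. With (4), (5) and Proposition 2(c), this proves all assertions that do not involve a merged cell.

Suppose $Q_1$ is merged. No mean of the system lies below or within $Q_2$, so $Q_2$ is unmerged and the slope of $H$ just below it is $w_1$. By (4), $w_1=O(w_2)$. Hence $w_1\asymp w_2\asymp K_2$ and $d_1\asymp d_2\asymp t_2-t_1$. Finally, $h_2=w_1(t_2-t_1)\ge cE_2$. The other end is symmetric. □

We now work within one cell system. Let $\lambda_i$ be the function on $[t_1,t_q]$ that equals 1 at $t_i$, equals 0 at the other $t_u$, and is linear in between. Put $\nu_i=\sum_jn_j\lambda_i(y_j)$.

Interpolate the values $h_i$ linearly, extend by zero, and let $s_i^-$ and $s_i^+$ be the slopes to the left and right of $t_i$. Then

$$s_i^+-s_i^-=w_i-\nu_i. \tag{6}$$

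By Lemma 5, the slopes $s_i^\pm$ and the number $\nu_i$ are $O(w_i)$. So the demands with $\lambda_i(y_j)>0$ have total size $O(w_i)$. Consequently:

$$\text{if }\nu_i\ge cw_i,\text{ then the demands with }\lambda_i(y_j)\ge c'\text{ have total size at least }c'w_i, \tag{7}$$

where $c'>0$ depends only on $c$ and $D$.

**Lemma 6.** *The demands can be split into demands of size at least $K$ so that Lemma 5(a)–(c) still hold and $\nu_i\ge cw_i$ for every $i$.*

*Proof.* Call $Q_i$ *heavy* if $\nu_i\ge w_i/2$. Otherwise call it *rising* if $s_i^++s_i^-\ge0$, and *falling* if not.

By (6), a rising cell has $s_i^+\ge w_i/4+\max\{s_i^-,0\}$. So the next cell exists and is rising or heavy. Each maximal run $\mathcal R$ of rising cells is therefore followed by a heavy cell $Q_v$, its *donor*, and

$$h_u\ge\frac14\sum_{i\in\mathcal R}w_i(t_u-t_i)_+\quad(u\le v),\qquad \sum_{i\in\mathcal R}w_i\le4s_v^-=O(w_v). \tag{8}$$

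The first inequality shows that $h_v>0$, so the donor is not an end cell. The second, with Proposition 2(b), shows that the run lies within distance $O(d_v)$ of $t_v$.

Let $\delta>0$ be a small constant depending only on $D$. For each $i\in\mathcal R$, create $\lfloor\delta w_i/K\rfloor$ demands $(K,\lceil Kt_i\rceil)$. Split them off the demands with $\lambda_v(y_j)\ge c'$ given by (7). By (8), and since $k\gg K$, this can be done so that each of those demands loses only a fraction $O(\delta)$ of its size. Treat falling runs symmetrically.

A demand serves at most four runs, so its mean moves by $O(\delta d_v)$. For small $\delta$, the demands given by (7) for a heavy cell $Q_v$ keep half their size and still have $\lambda_v\ge c'/2$. Thus heavy cells retain $\nu_v\ge cw_v$. The new demands give $\nu_i\ge\delta w_i/4$ for every other cell.

It remains to bound the decrease of $h_u$; splitting cannot increase it. Consider a split demand whose remainder has mean $y'$. Subtract from the convex function $y\mapsto(t_u-y)_+$ a supporting line at $y'$. This shows that a new demand with mean $z$ decreases $h_u$ by at most $K|t_u-z|$ if $t_u$ lies between $z$ and $y'$, and by nothing otherwise.

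For a rising run with donor $Q_v$ we have $t_{v-1}<y'<t_{v+1}$. So only the run and its donor are affected, and by (8) the total decrease at such an index $u$ is at most $4\delta h_u$. At most two runs affect any $u$. With $\delta\le1/16$, every $h_u$ keeps half its value. □

**Lemma 7.** *The demands of Lemma 6 can be split into pieces assigned to the cells so that:*

*(a) the pieces assigned to $Q_i$ have the total size and sum of $Q_i$;*

*(b) each piece assigned to a narrow cell $Q_i$ has mean $t_i$;*

*(c) each piece assigned to a wide cell $Q_i$ has size at least $1/\eta$ and mean $t_i+O(\eta d_i)$.*

*Proof.* Each demand will have at most one piece in each cell. Empty pieces are discarded.

*Step 1: a fractional plan.* Spreading mass from an interior point $t_i$ to $t_{i-1}$ and $t_{i+1}$, with its mean preserved, lowers $h_i$ and leaves every other $h_u$ unchanged. The mass that must be spread to bring $h_i$ to zero is
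$$u_i=h_i\Big(\frac1{t_i-t_{i-1}}+\frac1{t_{i+1}-t_i}\Big)=O(w_i).$$
Put $u_1=u_q=0$. Call $Q_i$ *idle* if $u_i<2\eta w_i$. Active cells are not idle. Let $u_i'=0$ for idle cells and $u_i'=u_i-\eta w_i$ for the others.

Initially, demand $j$ has mass $n_j\lambda_i(y_j)$ at $t_i$. Perform $R$ rounds. In each round, spread mass $u_i'/R$ from every $t_i$, taking it proportionally from the demands present.

The final values $h_i'$ are $O(\eta E_i)$. They equal $h_i$ at idle cells and are at least $c\eta E_i$ elsewhere. By (6), the final mass at $t_i$ is $(1+O(\eta))w_i$. The masses change linearly from round to round, so by Lemma 6 they are always $\asymp w_i$. We may therefore fix $R$, depending only on $D$, so that no round moves more than half the mass at any point.

Each demand thus follows a nearest-neighbour random walk of $R$ steps. At each step the walk stays put with probability at least $1/2$. It never leaves an idle cell. From any other cell it moves to each neighbour with probability at least $c\eta$, and with probability at least $c$ if the cell is active. Let $\rho_j$ be its final distribution, which has mean $y_j$.

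*Step 2: rounding.* Every possible path from a given starting point has probability at least $\beta=(c\eta)^R$. Put $\zeta=\eta\beta$. If one of the two starting probabilities of demand $j$ is below $\zeta$, start the walk from the other point instead. Otherwise leave the walk unchanged. Let $\rho_j^*$ be the resulting distribution. Its support is a run of $O(1)$ cells, whose lengths are comparable to some $d$.

Let $b_j$ be $n_j$ times the least positive probability in $\rho^*_j$, so that $b_j\ge\zeta\beta K$. If the start was changed, then $b_j\ge\beta n_j$ and the mean moved by $O(\zeta d)$. Otherwise the mean is exact.

Round the numbers $n_j\rho_j^*(i)$ up or down to integers $n_{ji}$ with total $n_j$, and give the pieces the sums $\lfloor n_{ji}t_i\rfloor$. Their total differs from $x_j$ by an integer $e$. As $K$ is large, $e$ is both $O(\zeta n_jd)$ and $O(\eta b_jd)$. Remove this error as follows.

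- If the support contains a wide cell, adjust the sum of the piece in that cell.
- If the support consists of two or more narrow cells, shift $|e|$ units of size between two adjacent ones.
- If the support is a single narrow cell, that cell is idle, so its neighbours are narrow. Shift $|e|$ units of size to the neighbour on the side of $y_j$.

Now (b) and (c) hold, and all pieces of demand $j$ lie in the support of $\rho_j$.

*Step 3: the remaining discrepancies.* For $1\le i<q$, let $r_i(t)$ be the sum of $t-\theta^a$ over the items of $Q_1,\dots,Q_i$, minus the sum of $tn'-x'$ over the pieces $(n',x')$ assigned to these cells. It is an affine function with integer coefficients. Assertion (a) says that all the $r_i$ vanish identically.

For the fractional plan, the corresponding function takes the values $h_i'$ at $t_i$ and $h_{i+1}'$ at $t_{i+1}$. Rounding affects it only through demands within $O(1)$ cells of $Q_i$, and these have total size $O(w_i)$. So rounding changes it by $O(\zeta E_i)$ on $[t_i,t_{i+1}]$. Therefore

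$$r_i=O(\eta E_i)\ \text{ on }[t_i,t_{i+1}],\qquad\text{and its slope is }O(\eta w_i). \tag{9}$$

At an interior narrow cell, $r_{i-1}(t_i)=r_i(t_i)$. We claim that this integer is nonnegative. If the cell is not idle, it is at least $c\eta E_i-O(\zeta E_i)\ge0$. If the cell is idle, no demand has pieces on both sides of it, so the value is exactly $h_i\ge0$. At a narrow end cell the corresponding value, $r_1(t_1)$ or $r_{q-1}(t_q)$, is zero.

*Step 4: correction.* By Lemma 6 and (7), each cell $Q_i$ has a set $\mathcal D_i$ of demands with $\lambda_i(y_j)\ge c$ and total size at least $cw_i$. Each $j\in\mathcal D_i$ has a piece of size at least $cn_j$ in $Q_i$. If $Q_i$ is active, it also has such pieces in both neighbouring cells. A demand belongs to at most two of these sets. We share each correction below among the demands of one $\mathcal D_i$, in proportion to their sizes up to integer rounding.

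First, at each interior narrow cell, perform the following operation $r_i(t_i)$ times, using $\mathcal D_i$. Subtract $(2,2t_i)$ from a demand's piece in $Q_i$, add $(1,t_i-1)$ to its piece in $Q_{i-1}$, and add $(1,t_i+1)$ to its piece in $Q_{i+1}$. This lowers $r_{i-1}(t_i)=r_i(t_i)$ by one. It leaves $r_{i-1}(t_i-1)$, $r_i(t_i+1)$ and all other functions $r_u$ unchanged.

Afterwards (9) still holds, and $r_i$ vanishes at the level of each narrow cell among $Q_i,Q_{i+1}$. In particular, $r_i\equiv0$ if both are narrow.

Next let $Q_i$ or $Q_{i+1}$ be wide, so that one of them is active. Choose an integer $\tau\in[t_i,t_{i+1}]$, equal to the level of the narrow cell if there is one. Write $r_i(t)=a(t-\tau)-b$. Then $a=O(\eta w_i)$ and $b=O(\eta E_i)$, and $b=0$ if one of the cells is narrow.

Share out $a=\sum a_j$ and $b=\sum b_j'$ among the demands in the set $\mathcal D$ of an active cell of the pair. Transfer the signed amount $(a_j,\ a_j\tau+b_j')$ from the piece of demand $j$ in $Q_{i+1}$ to its piece in $Q_i$. This makes $r_i\equiv0$, changes no other $r_u$, and preserves (b).

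In Step 4, every piece that loses size, and every altered piece in a wide cell, had size at least $cn_j$. Its size changes by $O(\eta n_j)$. The difference between its sum and $t_i$ times its size changes by $O(\eta n_jd_i)$. So all sizes remain nonnegative and (c) persists. □

*Proof of Theorem 1.* The case $m=1$ is trivial. Suppose first that $w$ itself is $D$-doubling. By Proposition 1, an integer point of $P$ gives a feasible list. Apply Lemmas 5–7. The pieces in a narrow cell are trivially realizable. A wide cell satisfies the hypotheses of Lemma 3 with $A$ depending only on $D$, so its pieces are realizable once $\eta$ is small in terms of $D$. Hence $k(\theta)\le k_0(D)$ for some function $k_0$, which we may take to be nondecreasing.

In general only $\tilde w$ is $D$-doubling. Put $a_0=1$ and $a_{s+1}=a_s+k_0(a_sD)$. For some $s\in\{0,1,2\}$, neither $\tilde w(1)/w(1)$ nor $\tilde w(m)/w(m)$ lies in $(a_s,a_{s+1}]$.

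At each end whose ratio exceeds $a_{s+1}$, add items to raise $w$ to $\tilde w$. Add also one demand with the size and sum of the new items; its size is at least $k_0(a_sD)$. The enlarged list is feasible. The new multiplicities lie between $\tilde w/a_s$ and $\tilde w$, so they are $a_sD$-doubling. In any realization, an added demand can only receive items of its extreme level, so it can be removed again. Thus $f(D)=k_0(a_2D)$ suffices. □

*Proof of Theorem 2.* Call a set $Y$ of consecutively indexed items *isolable* if the items before it, and likewise those after it, number either zero or at least $k$. Every feasible list for $Y$ with sizes at least $k$ is then realizable by $Y$. Indeed, add one demand for each nonempty outer set. The enlarged list is feasible, and the added demands can only be met by the lowest and the highest attributes.

Suppose $Y$ is isolable, has at least $k$ items, and has attributes with mean $\bar y$, maximum $M$ and range $\Delta\ge2$. Choose sizes $n_j\in[k,2k)$ and sums $x_j\in\{\lfloor n_j\bar y\rfloor,\lceil n_j\bar y\rceil\}$ with the right totals. This list is feasible, because all its means lie in $[\lfloor\bar y\rfloor,\lceil\bar y\rceil]$. In a realization, the part containing the least attribute has $n_jM-x_j\ge\Delta$. Hence

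$$M-\bar y\ge\frac{\Delta-1}{2k}\ge\frac{\Delta}{4k}. \tag{10}$$

*Intervals of length at least two.* Let $I=[a,b]$ with $a<b<m$, and put $b'=\min\{m,\ b+1+\lfloor|I|/(8k)\rfloor\}$. We claim that

$$w([a,b'])\le17k^2\,w(I). \tag{11}$$

Form $Y$ from the items of $[a,b']$. Add the items below $a$ if there are fewer than $k$ of them, and remove any of the $k$ highest-indexed items of $\theta$. If $w((b,b'])\le k$ or $|Y|<k$, then (11) is immediate.

Otherwise $Y$ is isolable and $\Delta\ge|I|\ge2$. Its items above level $b$ are within $\Delta/(8k)$ of $M$. So by (10), at least a fraction $1/(8k)$ of $Y$ lies at levels up to $b$. Thus $|Y|\le8k(w(I)+k)$, and (11) follows from $w([a,b'])\le|Y|+k$.

Apply (11), or its mirror image, up to $8k$ times. This gives $w(J)\le(17k^2)^{8k}w(I)$ for adjacent intervals of equal length at least 2. For such intervals $\tilde w(J)\le2w(J)$ and $\tilde w(I)\ge w(I)$.

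*Single levels.* Let $1<\ell<m$ and $v=w(\ell)$. Suppose that both neighbouring levels have weight at least $k(2v+3)$. Then the items at level $\ell$, together with the nearest $2k(v+1)$ items on each side, form an isolable set.

Take $2v+1$ demands of size $2k$ and one of size $2k+v$. Give half of them the sum $n_j\ell+1$ and the other half the sum $n_j\ell-1$. This list is feasible, as (2) only needs checking at $t=\ell$. By parity, each demand of size $2k$ needs an item at level $\ell$. There are only $v$ such items, a contradiction.

So one neighbour of $\ell$ has weight below $5kv$. By (11) or its mirror image, the other has weight at most $17k^2(5k+1)v$. Finally, by definition $\tilde w$ at an end level is at least its value at the neighbouring level. Together these bounds give $D(\theta)\le2(17k^2)^{8k}$. □
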